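\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\tv}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Learning Mixtures with Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study black-box reductions from learning mixtures to learning a single
component, in total variation distance. Ashtiani, Ben-David and Mehrabian
showed that a $C$-agnostic learner for a class $\F$ using
$m(\eps)=\lambda/\eps^\alpha$ samples yields a $3C$-agnostic learner for
$k$-mixtures using $\Ot(k\,m(\eps)/\eps^2)$ samples and time exponential
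in $k$.

For $\alpha\ge2$, we show that $k$ can be replaced in this sample bound by
$\kappa=\int\max_i f_i$, the mass of the envelope of the components. This
quantity is at most $k$, and can stay bounded as $k\to\infty$. The new bound
is optimal in $\kappa$, $\lambda$ and $\eps$, up to logarithmic factors. Our
learner has approximation factor $(2+\eta)C$ for any fixed $\eta>0$. We prove
that for every $C\ge3$ no reduction has a factor below $2C$, and no proper
reduction has a factor below $3C$, which answers a question of those authors.
Finally, in the realizable setting, we give a reduction whose running time is
polynomial in $k$ and whose sample complexity is still nearly linear in $k$.
\end{abstract}

\section{Introduction}
In density estimation we observe independent samples from an unknown
distribution, and must return a distribution close to it in total variation
distance. Mixtures are a standard way to build rich models from simple ones,
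which suggests the following question.
\begin{quote}
Suppose all we know about a class $\F$ is that some algorithm learns it. How
well can we learn mixtures of many members of $\F$?
\end{quote}
Ashtiani, Ben-David and Mehrabian~\cite{ABM} gave a general answer. From a
$C$-agnostic learner for $\F$ with sample complexity
$m(\eps)=\lambda/\eps^\alpha$, they build a $3C$-agnostic learner for the class
$\F^k$ of $k$-mixtures with sample complexity $\Ot(k\,m(\eps)/\eps^2)$. Their
algorithm tries every assignment of sample points to components, and then
selects among the resulting mixtures.

That theorem has three costs. The sample size grows with $k$ even if the
components overlap heavily. The approximation factor is tripled, and
\cite{ABM} ask whether this is necessary. The running time is exponential in
$k$. This paper addresses all three.

\subsection{Our Results}
The \emph{envelope mass} of a mixture $\sum_{i\le k}w_if_i$ is
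$\int\max_if_i$. It lies between $1$ and $k$, and equals $k$ only when the
components have disjoint supports. For example, unit-variance Gaussians with
means in $[0,L]$ have envelope mass at most $1+L/\sqrt{2\pi}$, however many of
them there are.

Our main result, Theorem~\ref{thm:main}, implies that mixtures with
\emph{any} number of components and envelope mass at most $\kappa$ can be
learned from
\[
\Ot\big(\kappa\lambda/\eps^{\max\{4,\alpha+2\}}\big)
\]
samples, with approximation factor $(2+\eta)C$. The envelope is not known to
the learner, and $\F$ itself need not have an integrable envelope. For
$\alpha\ge2$ this is the bound of~\cite{ABM} with $\kappa$ in place of $k$, and
Theorem~\ref{thm:samples} shows that it is optimal up to logarithmic factors.

Theorem~\ref{thm:factor} determines the approximation factor. For every
$C\ge3$ and $k\ge2$, the best factor that can be guaranteed for $\F^k$ is
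exactly $2C$ for general learners, and exactly $3C$ for proper learners.

In Theorem~\ref{thm:time} we learn $\F^k$ in the realizable setting from
$\Ot(k\lambda/\eps^{\max\{4,2\alpha\}})$ samples, in time polynomial in $k$
for fixed $\lambda$ and $\eps$. For $\alpha=2$, which covers Gaussians and
exponential families, the sample bound is that of~\cite{ABM}, while the time
drops from $k^{\Omega(k\lambda/\eps^2)}$ to
$(k\lambda/\eps)^{O(\lambda\eps^{-2}\log^2(1/\eps))}$.

\subsection{Related Work}
The reduction of~\cite{ABM} is surveyed in~\cite{AM}, and we know of no better
published sample bound for an arbitrary learnable class. It can be applied to
a mixture of envelope mass $\kappa$ after subsampling $\kappa/\eps^2$ of the
components, but this costs $\Ot(\kappa\,m(\eps)/\eps^4)$ samples. Sample
compression~\cite{ABHLMP} gives nearly optimal bounds for mixtures of $k$
Gaussians; it needs a compression scheme for the base class. The envelope mass
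is known in universal coding as the Shtarkov integral~\cite{Sht}.

For selection from a finite class, the optimal factor is $3$ for proper
learners and $2$ for general ones~\cite{DL,CDSS,BKM}. The factor $2$ is
attainable with nearly optimal sample size~\cite{BBEKM}. Substituting that
algorithm into~\cite{ABM} already gives the factor $2C$ for $\F^k$, so what is
new about the factor here is its optimality. Our lower bound combines
indistinguishable random perturbations, as in~\cite{CDSS,BKM}, with small atoms
that name a distribution, as in~\cite{LB,BBKL}. The additional work is to make
the two losses multiply while keeping the base class $C$-agnostically
learnable.

Our upper bounds use rejection sampling from a shared pool, a device familiar
from communication complexity~\cite{HJMR}. They also use Maurey's sampling
method~\cite{Pis} at several scales, as in entropy bounds for convex
hulls~\cite{CKP}.

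For an explicit dictionary of densities, the greedy method of Li and
Barron~\cite{LiB} and the Soft-Bayes algorithm~\cite{OLL} fit mixtures without
enumerating $k$-tuples. Their guarantees concern logarithmic loss, whereas a
black box only supplies approximations in total variation. The algorithm of
Section~\ref{sec:time} is a relative of Soft-Bayes. It combines clipped
likelihood ratios with nested exponential weights~\cite{MMRZ} and algorithmic
chaining~\cite{CGGG}.

\section{The Formal Framework}
We identify distributions with their densities with respect to a
$\sigma$-finite measure, and assume that all algorithms are measurable. Write
$x_+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$, and
\[
\tv(p,q)=\tfrac12\|p-q\|_1=\int(p-q)_+,\qquad
\opt(\F,g)=\inf_{f\in\F}\tv(f,g).
\]
Using the $L_1$ distance instead, as in~\cite{ABM}, does not change any
approximation factor.

\begin{definition}[PAC-learners]
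A \emph{$C$-agnostic learner} for $\F$ receives $\eps,\delta$ and a number of
samples, depending only on $\eps,\delta$, from an arbitrary $g$. With
probability at least $1-\delta$ it returns $\hat g$ with
$\tv(\hat g,g)\le C\opt(\F,g)+\eps$. A \emph{realizable learner} has this
guarantee for $g\in\F$. A learner is \emph{proper} if it always returns a
member of $\F$.
\end{definition}

\begin{definition}[Base learners]
Let $C,\lambda,\alpha\ge1$. A \emph{$(C,\lambda,\alpha)$-learner} meets the
$C$-agnostic guarantee with $\delta=1/3$, at every accuracy $\gamma\in(0,1)$,
using $\lceil\lambda\gamma^{-\alpha}\rceil$ samples. A \emph{realizable
$(\lambda,\alpha)$-learner} is defined in the same way.
\end{definition}

This is the hypothesis of~\cite{ABM}, required only at constant confidence.
In our upper bounds $\eps,\delta\le1/2$, and implied constants may depend on
$C$, $\alpha$ and the slack parameter $\eta$.

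\section{Learning Mixture Models}
\begin{definition}
Let $k\in\mathbb N\cup\{\infty\}$ and let $\kappa$ be a real number with
$1\le\kappa\le k$. The class $\F^k$ consists of the finite mixtures
$\sum_iw_if_i$ of at most $k$ members of $\F$. The class $\F^{k,\kappa}$
consists of those having such a representation with $\int\max_if_i\le\kappa$.
\end{definition}

Note that $\F^{k,k}=\F^k$ for finite $k$.

\begin{theorem}\label{thm:main}
Suppose $\F$ has a $(C,\lambda,\alpha)$-learner, and fix $\eta\in(0,1]$. Then
$\F^{k,\kappa}$ has a $(2+\eta)C$-agnostic learner with sample complexity
\[
\Ot\Big(\frac{\lambda\Phi}{\eps^2}\Big),\qquad\text{where}\quad
\Phi=\max_{\eps\le\gamma\le1}\ \gamma^{1-\alpha}
\min\Big\{k,\frac{\kappa\gamma}{\eps^2}\Big\}.
\]
The hidden factor is polylogarithmic in $\lambda\kappa/(\eps\delta)$ and does
not depend on $k$. If the $\F$-learner is proper, the same number of samples
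gives the factor $(3+\eta)C$ with an output in $\F^k$.
\end{theorem}

Taking $k=\infty$ gives the following.

\begin{corollary}\label{cor:inf}
Under the same hypothesis, $\F^{\infty,\kappa}$ has a $(2+\eta)C$-agnostic
learner with sample complexity
$\Ot(\kappa\lambda/\eps^{\max\{4,\alpha+2\}})$.
\end{corollary}

The next two theorems, proved in the appendix, show that the sample bound
(for $\alpha\ge2$) and the constants $2$ and $3$ are optimal.

\begin{theorem}\label{thm:samples}
For each $\alpha\ge2$ there is $c>0$ such that the following holds. Let
$\kappa\ge2$, $\eps\le1/40$, $\lambda\ge c^{-1}\log(1/\eps)$ and
$k\ge\kappa/\eps$. There is a class $\F$ with a proper
$(2,\lambda,\alpha)$-learner such that every realizable learner for
$\F^{k,\kappa}$ needs $c\kappa\lambda/\eps^{\alpha+2}$ samples at accuracy
$\eps$ and $\delta=1/3$.
\end{theorem}

\begin{theorem}\label{thm:factor}
Fix $C\ge3$, an integer $k\ge2$ and $\zeta\in(0,1)$. There is a class $\F$
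with a proper $C$-agnostic learner of sample complexity
$O(\eps^{-2}\log\frac1{\eps\delta})$ such that $\F^k$ has no
$(2C-\zeta)$-agnostic learner and no proper $(3C-\zeta)$-agnostic learner,
whatever the sample complexity.
\end{theorem}

Some remarks:
\begin{enumerate}
\item Because of the entry $k$ in the minimum, the sample bound of
Theorem~\ref{thm:main} is never worse than that of~\cite{ABM}, up to
logarithmic factors.
\item The class in Theorem~\ref{thm:factor} satisfies the hypothesis
of~\cite{ABM} with $\alpha=3$. So their constant $3$ is necessary for a
reduction that preserves properness.
\item In the last sentence of Theorem~\ref{thm:main}, the output may have
envelope mass larger than $\kappa$.
\end{enumerate}

The rest of this section proves Theorem~\ref{thm:main}. If there are far more
components than samples, a typical component contributes no sample point, so
guessing an assignment is of no use. Instead, we simulate samples from a
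component by rejection sampling from the target $g$. For this we need a version
of the decomposition in~\cite[Lemma~7]{ABM} with bounded density ratios.

\begin{lemma}\label{lem:dec}
Let $f=\sum_iw_if_i$ be a finite mixture with positive weights and
$\int\max_if_i\le\kappa$. Let $\rho=\tv(f,g)$ and $K\ge1$. There are densities
$G_i\le(K+1)g$ with $\int\max_iG_i\le3\kappa$,
\[
\tv\Big(\sum_iw_iG_i,\,g\Big)\le\frac{2\kappa}K,
\qquad\text{and}\qquad
\sum_iw_i\tv(G_i,f_i)\le\rho+\frac{2\kappa}K .
\]
\end{lemma}

\begin{proof}
Let $q=(g-f)_+/\rho$, or $q=0$ if $\rho=0$. Put
\[
\rho_i=1-\int f_i\min\{1,g/f\},\qquad G_i'=f_i\min\{1,g/f\}+\rho_iq.
\]
Each $G_i'$ is a density and $\tv(G_i',f_i)\le\rho_i$. Also
$\sum_iw_i\rho_i=\rho$, $\sum_iw_iG_i'=g$ and $\int\max_iG_i'\le\kappa+1$.

Let $\tau_i=\int(G_i'-Kg)_+$. By Markov's inequality, at each point $x$ the
indices with $G_i'(x)>Kg(x)$ have total weight at most $1/K$. Hence
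$\sum_iw_i\tau_i\le(\kappa+1)/K$. The densities
$G_i=\min\{G_i',Kg\}+\tau_ig$ satisfy $\tv(G_i,G_i')\le\tau_i$,
$G_i\le(K+1)g$ and $G_i\le G_i'+g$. All the claims follow.
\end{proof}

\subsection{A Tree of Hypotheses}\label{sec:tree}
A coarse estimate of a component can generate most of the samples needed for a
finer estimate. Only the remaining samples have to be guessed from the data. We
organize these guesses in a random tree, with integer parameters $J,P,r$ and a
parameter $\eta\in(0,1]$. Put
\[
\gamma_j=2^{-j},\qquad m_j=\lceil\lambda\gamma_j^{-\alpha}\rceil,\qquad
t_j=\lceil36\gamma_jm_j/\eta\rceil .
\]
Every node $v$ carries a density $h_v$. The root carries an arbitrary output of
the $\F$-learner. For $j=1,\dots,J$, each node at depth $j-1$ gets one child
that is a copy of itself. Further children come from $r$ independent trials of
the following form.
\begin{enumerate}
\item Draw a pool of $P$ fresh points from $g$, shared by all nodes.
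\item For each $v$ at depth $j-1$, draw a sequence of $m_j$ points from $h_v$,
and fresh coins for the $\F$-learner.
\item For each way of overwriting at most $t_j$ entries of this sequence with
pool points, run the $\F$-learner at accuracy $\gamma_j$. Its output is a child
of $v$.
\end{enumerate}
The tree uses $JrP$ samples from $g$. A node at depth $j-1$ has at most
$1+r(1+m_jP)^{t_j}$ children. So the number $N_j$ of nodes at depth $j$
satisfies
\begin{equation}\label{eq:size}
\log N_j=O\big(J\eta^{-1}\lambda\gamma_j^{1-\alpha}\log(2rm_JP)\big).
\end{equation}
For a leaf $v$, let $v^j$ be its ancestor at depth $j$. Call $v$
\emph{regular} if $\tv(h_{v^j},h_{v^{j-1}})\le5\gamma_j/\eta$ for all
$j\in[J]$.

\begin{lemma}\label{lem:tree}
Fix a density $G$, a number $b\ge0$ and $l\in[J]$ such that
$G\le Pg/(12m_l)$ and $\eta b\le\gamma_l$. Suppose that for each $j\in[l]$ the
$\F$-learner, run at accuracy $\gamma_j$ on $m_j$ samples from $G$, returns a
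density within $b+\gamma_j$ of $G$ with probability at least $2/3$. Then, with
probability at least $1-J2^{-r}$, some regular leaf $v$ has
$\tv(h_v,G)\le b+\gamma_l$.
\end{lemma}

For $l=0$ the conclusion needs no hypothesis: take the leaf obtained by copying
the root.

\begin{proof}
The root is within $b+\gamma_0$ of $G$. Let $j\in[l]$, condition on the tree up
to depth $j-1$, and suppose a node at that depth carries a density $h$ with
$\tau:=\tv(h,G)\le b+\gamma_{j-1}$. Then $\tau\le3\gamma_j/\eta$. Put
$K=P/(12m_l)$.

Consider one trial, and for the analysis extend its pool to an infinite i.i.d.\
sequence. Keep each entry $y$ drawn from $h$ with probability
$\min\{1,G(y)/h(y)\}$. To replace an entry that is not kept, scan the unread
pool points until one is accepted, accepting $x$ with probability
$(G-h)_+(x)/(Kg(x))$. The resulting entries are independent, with density
$\min\{G,h\}+(G-h)_+=G$.

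The expected number of replacements is $\tau m_j\le t_j/12$. Each replacement
reads $K/\tau$ points in expectation, so the expected number of points read is
at most $Km_j\le P/12$. By Markov's inequality, with probability at least $5/6$
the resulting sequence is among those tried in step~3. Thus the trial yields a
child within $b+\gamma_j$ of $G$ with probability at least $2/3-1/6=1/2$. All
$r$ trials fail with probability at most $2^{-r}$.

A union bound gives a path to depth $l$, which we extend to a leaf by copying.
For $j\le l$, its $j$th step has length at most
$2b+3\gamma_j\le5\gamma_j/\eta$.
\end{proof}

\subsection{The Algorithm}
We use two known results on finite classes.

\begin{theorem}\label{thm:select}
Given densities $q_1,\dots,q_M$ with $M\ge2$, and samples from $g$, let
$\rho=\min_i\tv(q_i,g)$. With probability at least $1-\delta$ one can find
\begin{enumerate}
\item[(a)] some $q_i$ within $3\rho+\eps$ of $g$, using
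$O(\log(M/\delta)/\eps^2)$ samples \cite[Theorem~6.3]{DL};
\item[(b)] a distribution within $2\rho+\eps$ of $g$, using
$n\log^{O(1)}n$ samples, where $n=O(\log M\log(1/\delta)/\eps^2)$
\cite[Theorem~1]{BBEKM}.
\end{enumerate}
\end{theorem}

Set
\begin{gather*}
J=\lceil\log_2(1/\eps)\rceil,\quad K=2C\kappa/\eps,\quad
P=\lceil12(K+1)m_J\rceil,\quad r=\lceil\log_2(2J/\eps)\rceil,\\
T_0=\lceil9\kappa/\eps\rceil,\qquad
T_j=\lceil400\kappa\gamma_jJ^2/(\eta\eps)^2\rceil\quad(j\in[J]).
\end{gather*}
For a function $R\ge0$ and a node $v$ with parent $v'$, write
$u_v^R=\min\{h_v,R\}-\min\{h_{v'},R\}$. Candidates are generated as in
Figure~\ref{fig:alg}. The function $R$ stands in for the unknown envelope. Deep
nodes are expensive to describe, but their increments $u_v^R$ are small, so few
of them are needed.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item Build the tree of Section~\ref{sec:tree}.
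\item Let $R$ range over the pointwise maxima of at most $\min\{k,T_0\}$ leaf
densities. For $j\in[J]$, let $S_j$ range over the multisets of $T_j$ nodes at
depth $j$ having at most $k$ distinct elements. For each choice, form
\[
q=\min\{h_{\rm root},R\}+\sum_{j=1}^J\frac1{T_j}\sum_{v\in S_j}u_v^R .
\]
\item If some mixture $\tilde q$ of at most $k$ leaf densities satisfies
$\int(q-\tilde q)_+\le\eps$, add one such $\tilde q$ to the candidates.
\end{enumerate}
\end{minipage}}
\caption{Generating candidates for $\F^{k,\kappa}$.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:close}
Fix $f\in\F^{k,\kappa}$ and let $\rho=\tv(f,g)$. With probability at least
$1/2$, some candidate is within $(1+5\eta)C\rho+14\eps$ of $g$.
\end{lemma}

We first deduce Theorem~\ref{thm:main} from the lemma. There are at most
$N_J^{\min\{k,T_0\}}$ choices of $R$, and at most
$(N_j(T_j+1))^{\min\{k,T_j\}}$ choices of $S_j$. Since
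$\eps/2<\gamma_J\le\eps$, the bound \eqref{eq:size} shows that the logarithm of
the number of candidates is
\[
\Ot\Big(\sum_{j=1}^J\lambda\gamma_j^{1-\alpha}
\min\{k,\kappa\gamma_j/\eps^2\}\Big)=\Ot(\lambda\Phi).
\]
The tree uses $JrP=\Ot(\kappa\lambda/\eps^{\alpha+1})$ samples. This is
$\Ot(\lambda\Phi/\eps^2)$, because $\Phi\ge\kappa\eps^{1-\alpha}$.

Run the procedure $\lceil\log_2(2/\delta)\rceil$ times, and apply
Theorem~\ref{thm:select}(b) to all the candidates, with fresh samples and
failure probability $\delta/2$. Use the lemma with an $f$ such that
$\rho\le\opt(\F^{k,\kappa},g)+\eps/C$. With probability at least $1-\delta$,
the error is at most $2(1+5\eta)C\opt(\F^{k,\kappa},g)+O(\eps)$. If the
$\F$-learner is proper, every candidate lies in $\F^k$, and we may use
Theorem~\ref{thm:select}(a) instead. Rescaling $\eta$ and $\eps$ by constants
proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:close}]
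\emph{Step 1: a leaf for each component.} Take the $G_i$ of
Lemma~\ref{lem:dec}, and put $b_i=C\tv(G_i,f_i)$. Then
$\sum_iw_ib_i\le C\rho+\eps$ and $\tv(\sum_iw_iG_i,g)\le\eps$. Let $l_i$ be the
largest $l\in[J]$ with $\gamma_l\ge\eta b_i$, or $0$ if there is none. In
either case $\gamma_{l_i}\le2\eta b_i+\eps$.

By Lemma~\ref{lem:tree}, except with probability $\eps/2$ there is a regular
leaf $v_i$ within $b_i+\gamma_{l_i}$ of $G_i$. By Markov's inequality, with
probability at least $1/2$ the indices without such a leaf have total weight at
most $\eps$. Fix a tree for which this holds, and give these indices an
arbitrary regular leaf. Writing $h_i=h_{v_i}$, we have
\begin{equation}\label{eq:e}
e:=\sum_iw_i\tv(h_i,G_i)\le(1+2\eta)(C\rho+\eps)+2\eps .
\end{equation}

\emph{Step 2: choosing $R$.} Put $\sigma=\eps+\eta e$,
$T=\lceil9\kappa/\sigma\rceil\le T_0$ and $a_i=\min\{h_i,G_i\}$. Draw
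$i_1,\dots,i_{T+1}$ independently from $w$, and let $R=\max_{t\le T}h_{i_t}$.
Since $R\le\max_iG_i+\sum_{t\le T}(h_{i_t}-G_{i_t})_+$,
\[
\E\int R\le3\kappa+Te\le13\kappa/\eta .
\]
The $T+1$ functions $(a_{i_t}-\max_{t'\ne t}a_{i_{t'}})_+$ are identically
distributed, have disjoint supports, and are bounded by $\max_iG_i$. The last
of them is at least $(a_{i_{T+1}}-R)_+$. Hence
\[
\E\sum_iw_i\int(a_i-R)_+\le\frac{3\kappa}{T+1}\le\frac\sigma3 .
\]
By Markov's inequality, we can fix an $R$ allowed by the algorithm with
$\int R\le40\kappa/\eta$ and $\sum_iw_i\int(a_i-R)_+\le\sigma$.

Let $q^*=\sum_iw_i\min\{h_i,R\}$. Since
$(G_i-\min\{h_i,R\})_+=(G_i-a_i)+(a_i-R)_+$, we get
\begin{equation}\label{eq:deficit}
\int(g-q^*)_+\le\eps+e+\sigma=(1+\eta)e+2\eps .
\end{equation}

\emph{Step 3: choosing the $S_j$.} Let $u_{ij}=u^R_{v_i^j}$. Telescoping gives
$q^*=\min\{h_{\rm root},R\}+\sum_j\sum_iw_iu_{ij}$. We have $|u_{ij}|\le R$,
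and $\|u_{ij}\|_1\le10\gamma_j/\eta$ by regularity. Draw $T_j$ indices $i$
independently from $w$, and let $S_j$ consist of the corresponding nodes
$v_i^j$. Bounding the variance at each point, and then using the
Cauchy--Schwarz inequality,
\begin{align*}
\E\Big\|\frac1{T_j}\sum_{v\in S_j}u_v^R-\sum_iw_iu_{ij}\Big\|_1
&\le\int\Big(\frac R{T_j}\sum_iw_i|u_{ij}|\Big)^{1/2}\\
&\le\Big(\frac{400\kappa\gamma_j}{\eta^2T_j}\Big)^{1/2}\le\frac\eps J .
\end{align*}
So some $q$ formed by the algorithm has $\|q-q^*\|_1\le\eps$.

Since $q^*\le\sum_iw_ih_i$, the mixture $\sum_iw_ih_i$ passes the test in
line~3 of Figure~\ref{fig:alg} for this $q$. Whichever $\tilde q$ is added,
\[
\tv(g,\tilde q)\le\int(g-q^*)_++\|q^*-q\|_1+\int(q-\tilde q)_+
\le(1+\eta)e+4\eps
\]
by \eqref{eq:deficit}. Now apply \eqref{eq:e} and $\eta\le1$.
\end{proof}

\section{Learning Mixtures in Time Polynomial in $k$}\label{sec:time}
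For fixed $\lambda$ and $\eps$, the tree has size polynomial in the pool size.
The exponential cost comes only from enumerating tuples of nodes, and in this
section we replace that enumeration by an online procedure. We charge unit time
for a call to the $\F$-learner, for sampling from or evaluating one of its
outputs, and for a real arithmetic operation, including $\exp$ and $\log$.

\begin{theorem}\label{thm:time}
Suppose $\F$ has a realizable $(\lambda,\alpha)$-learner, and let $k$ be
finite. Then $\F^k$ has a realizable learner that uses
$\Ot(k\lambda/\eps^{\max\{4,2\alpha\}})$ samples and runs in time
\[
(k\lambda/\eps)^{O(\lambda\eps^{2-2\alpha}\log^\alpha(1/\eps))}
\cdot\log^{O(1)}(2/\delta).
\]
Here $\Ot$ hides a factor polylogarithmic in $k\lambda/(\eps\delta)$. The
output is a mixture of outputs of the $\F$-learner, possibly more than $k$ of
them.
\end{theorem}

The rest of this section is the proof. Let $g=\sum_{i\le k}w_if_i$. Let $J$ be
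the least positive integer with $J2^{-J}\le c\eps^2$, for a small absolute
constant $c$, and write $\gamma=\gamma_J$.

\subsection{The Algorithm}
Build the tree with $\eta=1$, $P=\lceil24k\lambda\gamma^{-\alpha}\rceil$ and
$r=\lceil\log_2(20J/\gamma)\rceil$. By sampling from $h$, we can estimate the
length $\tv(h,h')=\E_{x\sim h}(1-h'(x)/h(x))_+$ of an edge. Do this so that,
with probability $0.95$, all estimates are accurate to within $\gamma$. Delete
each edge into depth $j$ whose estimate exceeds $6\gamma_j$, together with the
subtree below it. An edge to a copy is never selected for deletion. If the
estimates are accurate, all regular leaves survive, and every surviving edge
into depth $j$ has length at most $7\gamma_j$.

An \emph{expert} is a pair $(s,v)$, where
$s\in\{\gamma_0,\dots,\gamma_J\}$ and $v$ is a surviving leaf. The scale $s$
lets us handle components of small weight. For a distribution $\pi$ on experts,
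let $\pi^j$ be the law of $(s,v^j)$. Let $H$ denote entropy, put
$\theta_j=100k\gamma_j/\gamma$, and for a real function $A$ on experts define
\begin{equation}\label{eq:psi}
\Psi(A)=\max_\pi\Big\{\E_\pi A+\sum_{j=0}^J\theta_jH(\pi^j)\Big\}.
\end{equation}
The maximizer has full support, and is computed as follows. Arrange the pairs
$(s,v^j)$ in a tree, with an extra root above level $0$. By the chain rule, the
entropy of level $j$ given the previous level has coefficient
$\tau_j=\theta_j+\dots+\theta_J$ in \eqref{eq:psi}. Set $V=A$ on the leaves.
For a vertex $y$ whose children $z$ lie at level $j$, set
$V(y)=\tau_j\log\sum_ze^{V(z)/\tau_j}$. The maximizer moves from $y$ to $z$
with probability proportional to $e^{V(z)/\tau_j}$.

Let $n=\lceil\gamma^{-1}\sum_j\theta_j\log((J+1)N_j)\rceil$, so that
$0\le\Psi(0)\le\gamma n$. Start from $A_0=0$. In round $t\in[n]$, let $\pi_t$
be the maximizer for $A_{t-1}$, draw a fresh point $x_t\sim g$, and set
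\[
p_t=\frac{\E_{\pi_t}[s\,h_v]}{\E_{\pi_t}[s]},\quad
a_t(s,v)=\min\Big\{\frac{s\,h_v(x_t)}{p_t(x_t)},4k\Big\}-s,\quad
A_t=A_{t-1}+a_t .
\]
The output is $\bar p=\frac1n\sum_tp_t$. We use the formula for $a_t$ at
internal nodes too. Wherever $p_t$ vanishes, so does every $h_v$, and there we
read $0/0$ as $0$. The definition of $p_t$ gives $\E_{\pi_t}a_t\le0$.

By \eqref{eq:size}, $n=\Ot(k\lambda\gamma^{-2}\max_j\gamma_j^{2-\alpha})$. The
tree uses $\Ot(k\lambda\gamma^{-\alpha})$ samples, and the running time is
polynomial in $N_J$, $n$ and $P$. Since $\gamma=\Theta(\eps^2/\log(1/\eps))$,
these are the bounds claimed.

\subsection{The Analysis}
For each $i$ with $kw_i\ge\gamma$, let $s_i$ be the largest power of two not
exceeding $\min\{1,kw_i\}$, and put $c_i=w_i/s_i$. Then
$1/k\le c_i\le w_i+2/k$, so $\sum_ic_i\le3$. Define $l_i$ by
$\gamma_{l_i}=\gamma/s_i$. Since $\alpha\ge1$, we have
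$m_{l_i}\le2\lambda kw_i\gamma^{-\alpha}$, and hence
$f_i\le g/w_i\le Pg/(12m_{l_i})$. So Lemma~\ref{lem:tree} applies to $f_i$ with
$b=0$.

Let $I$ be the set of these $i$ for which some regular leaf $v_i$ is within
$\gamma/s_i$ of $f_i$. By Markov's inequality, with probability at least $0.95$
the indices outside $I$ have total weight at most $2\gamma$. Fix a tree for
which this holds and all edge estimates are accurate. Then
$\hat f=\sum_{i\in I}w_ih_{v_i}$ satisfies
\[
\int(g-\hat f)_+\le2\gamma+\gamma\sum_{i\in I}c_i\le5\gamma .
\]

For $y\ge0$, let $\Gamma_t(y)=y\min\{y/p_t,4\}$, read as $4y$ where $p_t=0$.
This is $8$-Lipschitz in $y$. We measure the error of $p_t$ by
\[
\Delta_t=\int\Gamma_t(g)-1=\int\big(\Gamma_t(g)-2g+p_t\big).
\]
The last integrand is $(g-p_t)^2/p_t$ where $g\le4p_t$, and $2g+p_t$ elsewhere.
It is always at least $(g-p_t)^2/(g+p_t)$, and it is at least $g/2$ where
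$g>2p_t$. Using Cauchy--Schwarz for the first inequality,
\begin{equation}\label{eq:delta}
\|g-p_t\|_1^2\le2\Delta_t,\qquad\int_{g>2p_t}g\le2\Delta_t .
\end{equation}

\emph{The true components gain when $p_t$ is inaccurate.} Since $kc_i\ge1$,
we have $\sum_{i\in I}c_ia_t(s_i,v_i)\ge\min\{\hat f(x_t)/p_t(x_t),4\}-1$.
Averaging over $x_t$,
\begin{equation}\label{eq:gain}
\E_{x_t}\sum_{i\in I}c_ia_t(s_i,v_i)\ge\int\Gamma_t(\min\{g,\hat f\})-1
\ge\Delta_t-40\gamma .
\end{equation}

\emph{No expert gains much.} Suppose $a_t=\sum_{j=0}^Ja^j$, where $a^j$ depends
only on $(s,v^j)$ and $|a^j|\le4k$. By first-order optimality of $\pi_t$, the
objective in \eqref{eq:psi} for $A_{t-1}$, evaluated at any $\pi$, equals
$\Psi(A_{t-1})-\sum_j\theta_j\mathrm{KL}(\pi^j\|\pi_t^j)$. Maximize over each
$\pi^j$ separately, and use $e^y\le1+y+y^2$ for $y\le1$ and
$\E_{\pi_t}a_t\le0$. This gives
\begin{equation}\label{eq:stab}
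\Psi(A_t)-\Psi(A_{t-1})\le\sum_j\theta_j\log\E_{\pi_t}e^{a^j/\theta_j}
\le\sum_j\frac{\E_{\pi_t}(a^j)^2}{\theta_j}.
\end{equation}
The decomposition is used only in the analysis, so it may depend on $g$ and
$x_t$.

If $g(x_t)\le2p_t(x_t)$, take $a^0=a_t(s,v^0)$ and
$a^j=a_t(s,v^j)-a_t(s,v^{j-1})$. At $x_t$ we have
$(a^0)^2\le4kh_{\rm root}/p_t+1$ and
$(a^j)^2\le4k|h_{v^j}-h_{v^{j-1}}|/p_t$. By the bound on edge lengths,
$\int_{g\le2p_t}g\,(a^j)^2\le112k\gamma_j\le2\gamma\theta_j$ for every
$j\ge0$.

If $g(x_t)>2p_t(x_t)$, take $a^J=a_t$ and let the other terms be zero. Then
$\E_{\pi_t}a_t^2\le4k\E_{\pi_t}[sh_v/p_t]+1\le5k=\theta_J/20$.

Combining the two cases with \eqref{eq:delta} and \eqref{eq:stab},
\[
\E_{x_t}\Psi(A_t)-\Psi(A_{t-1})\le2(J+1)\gamma+\Delta_t/10 .
\]
Every expert satisfies $A_n(s,v)\le\Psi(A_n)$. Summing over $t$, and using
\eqref{eq:gain} and $\sum_ic_i\le3$, we obtain
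\[
\sum_t\E\Delta_t-40\gamma n\le
3\Big(\gamma n+2(J+1)\gamma n+\frac1{10}\sum_t\E\Delta_t\Big).
\]
Thus $\frac1n\sum_t\E\Delta_t=O(J\gamma)$. By \eqref{eq:delta} and Jensen's
inequality, $\E\tv(\bar p,g)\le\eps/10$ if $c$ is small enough. Counting the
two failure events of the tree, $\tv(\bar p,g)\le\eps$ with probability at
least $0.8$.

Finally, repeat the algorithm $O(\log(1/\delta))$ times, and estimate the
pairwise distances between the outputs to within $\eps$. Return an output whose
estimated distance to a majority of the outputs is at most $3\eps$. With
probability $1-\delta$ such an output exists and is within $5\eps$ of $g$.
Rescaling $\eps$ proves Theorem~\ref{thm:time}.

\section{Mixtures of Gaussians and of Log-Concave Distributions}
We illustrate the reductions on the classes treated in~\cite{ABM}. Methods
tailored to a class, such as those of~\cite{ABHLMP}, may do as well or better.

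Gaussians in $\mathbb R^d$ have a $(3,O(d^2),2)$-learner~\cite{ABM}. By
Corollary~\ref{cor:inf}, their mixtures of envelope mass at most $\kappa$ are
$(6+\eta)$-agnostically learnable from $\Ot(\kappa d^2/\eps^4)$ samples. By
Theorem~\ref{thm:time}, mixtures of $k$ Gaussians are learnable in the
realizable setting from $\Ot(kd^2/\eps^4)$ samples, in time polynomial in $k$
for fixed $d$ and $\eps$. For axis-aligned Gaussians, $d^2$ becomes $d$.

For fixed $d$, log-concave densities have a $3$-agnostic learner using
$\Ot(\eps^{-(d+5)/2})$ samples~\cite{DKS,ABM}. The proof of
Theorem~\ref{thm:main} calls the base learner only at accuracies
$\Omega(\eps)$, so the logarithms can be absorbed into $\lambda$. Hence
log-concave mixtures of envelope mass at most $\kappa$, with any number of
components, are $(6+\eta)$-agnostically learnable from
$\Ot(\kappa\eps^{-(d+9)/2})$ samples.

\section{Conclusions}
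The sample cost of passing from a class to its mixtures is controlled by the
envelope mass of the components. For $\alpha\ge2$ and an unrestricted number of
components, the worst-case overhead is $\kappa/\eps^2$, up to logarithms. For
$C\ge3$, the approximation factor doubles in the worst case, and triples for
proper learners.

Some cases remain open. We do not know the optimal factors for $C<3$, or
whether the slack $\eta$ in Theorem~\ref{thm:main} can be removed at no cost.
Theorem~\ref{thm:time} is limited to improper realizable learning, and for
$\alpha\ne2$ its sample bound has a larger power of $1/\eps$ than that
of~\cite{ABM}.

\appendix
\section{Proof of Theorem~\ref{thm:samples}}
Let $L=\lfloor\kappa/2\rfloor$, $B=\lfloor1/(20\eps)\rfloor\ge2$,
$D=\lfloor c_0\lambda B^{\alpha-1}\rfloor$ and $u=1/(2BD)$. Here $c_0$ is a
small absolute constant, and $c$ is chosen small in terms of $c_0$ and
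$\alpha$. The domain is $[L]\times[B]\times[D]\times\{\pm1\}$. We call the
first coordinate the \emph{region} and the second the \emph{block}. For
$\ell\in[L]$, $b\in[B]$ and $\sigma\in\{\pm1\}^D$, the class $\F$ contains the
distribution supported on region $\ell$ with
\[
f_{\ell,b,\sigma}(\ell,b',x,y)=u\,(1+y\sigma_x\mathbf 1\{b'=b\}).
\]
The envelope of the whole class has mass $2L\le\kappa$.

\paragraph{Learning $\F$.} Let $\hat g$ be the empirical distribution of
$n=\lceil\lambda\gamma^{-\alpha}\rceil$ samples. Choose a region of largest
empirical mass, and return a member $f$ on that region maximizing
$\sum_z\min\{f(z),\hat g(z)\}$.

Let $f^*$ be a closest member to $g$, at distance $\rho$. If
$2\rho+\gamma\ge1$, any output is acceptable. Otherwise the region of $f^*$ has
$g$-mass above $(1+\gamma)/2$, and by Hoeffding's inequality it is chosen with
probability at least $0.9$. Members on one region are within $1/B$ of each
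other, so it remains to treat $\gamma<1/B$.

For a block $b$ of this region, let
$Z_b=\sum_{z\in b}|\min\{2u,\hat g(z)\}-\min\{2u,g(z)\}|$. If $g(z)\le4u$, the
summand is at most $|\hat g(z)-g(z)|$. Otherwise it is at most
$4u|\hat g(z)-g(z)|/g(z)$. In both cases its expectation is at most
$2\sqrt{u/n}$. Changing one sample changes $Z_b$ by at most $2/n$, so the
bounded differences inequality gives
\[
\E\max_bZ_b\le\sqrt{8D/(Bn)}+O\big(\sqrt{(\log B)/n}\big)\le\gamma/20 .
\]
Here we used $D/(Bn)\le c_0B^{\alpha-2}\gamma^\alpha\le c_0\gamma^2$ and
$\log B\le c\lambda$. So $\max_bZ_b\le\gamma/2$ with probability at least
$0.9$. Now $\tv(f,g)=1-\sum_z\min\{f(z),g(z)\}$, and $f$ and $f^*$ are bounded
by $2u$ and agree outside two blocks. Hence
$\tv(f,g)\le\rho+2\max_bZ_b\le\rho+\gamma$.

\paragraph{Learning the mixtures.} Choose one sign vector for each pair
$(\ell,b)$, and mix the corresponding $LB\le k$ members uniformly. With
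$N=LBD$, this produces all the distributions
\[
p_\sigma(i,y)=\frac{1+y\sigma_i/B}{2N},\qquad i\in[N],\ \sigma\in\{\pm1\}^N .
\]
We apply Assouad's argument. Flipping one sign gives Kullback--Leibler
divergence at most $4/(NB^2)$ per sample. Suppose $n\le NB^2/200$ and $\sigma$
is uniform. By Pinsker's inequality, any estimate of $\sigma$ has at least
$0.45N$ wrong signs in expectation.

Given a learner's output $\hat p$, estimate $\sigma_i$ by the sign of
$\hat p(i,1)-\hat p(i,-1)$. Each wrong sign contributes at least $1/(2NB)$ to
$\tv(\hat p,p_\sigma)$. So accuracy $\eps$ allows at most $N/10$ wrong signs,
and a learner with $\delta=1/3$ gives at most $0.4N$ in expectation. Therefore
$n>NB^2/200=\Omega(\kappa\lambda/\eps^{\alpha+2})$. \qed

\section{Proof of Theorem~\ref{thm:factor}}
The class is assembled from \emph{stars}. Let $s>0$ and $a=Cs$. A star consists
of a density $h$, with support $\Omega=\{h>0\}$, and countably many densities
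\[
f_z=h\,\mathbf 1_{\Omega\setminus T_z}+\psi\,\mathbf 1_{P_z}.
\]
Here $T_z\subseteq\Omega$ has $h(T_z)=a$. The set $P_z$ is disjoint from
$\Omega$ and has $\int_{P_z}\psi=a$, and the function $\psi\ge0$ does not
depend on $z$. The index $z$ is itself an atom of $P_z$ of $\psi$-mass $s$,
called the \emph{key} of $f_z$. Note that $\tv(f_z,h)=a$.

\begin{lemma}\label{lem:star}
If $C\ge3$, every star has a proper $C$-agnostic learner with sample complexity
$O(\eps^{-2}\log\frac1{\eps\delta})$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of keys seen in
$\lceil\eps^{-1}\log(2/\delta)\rceil$ samples. Using fresh samples, estimate
\[
W_y=g(T_y)+a-g(P_y)
\]
to within $\eps$ for all $y\in\Lambda$. If some estimate is at most $a-s$,
return $f_y$ for a key $y$ with the smallest estimate. Otherwise return $h$.

Fix a member $f$ of the star, and let $\rho=\tv(f,g)$. With probability
$1-\delta$ all estimates are accurate and, if $f=f_z$ with
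$g(\{z\})\ge\eps$, we have $z\in\Lambda$. We show that the error is then at
most $C\rho+C\eps$, which suffices.

Suppose $f=h$. Then $W_y\ge2a-2\rho$ for all $y$. If some $f_y$ is returned,
then $a\le2\rho+\eps$, so the error is at most $\rho+a\le3\rho+\eps$.

Now suppose $f=f_z$, and let $e=\int_\Omega(f_z-g)_+$. We claim that for all
$y$,
\begin{align}
\tv(h,g)&\le a+e,\label{eq:s1}\\
W_z&\le g(T_z)+\rho-e\le2\rho-e,\label{eq:s2}\\
\tv(f_y,g)&\le W_y+e+\rho-g(T_z).\label{eq:s3}
\end{align}
The first holds because $h=f_z$ on $\Omega\setminus T_z$. The second follows
from $a-g(P_z)\le\int_{P_z}(f_z-g)_+=\rho-e$ and $f_z(T_z)=0$. For the third,
note that $h(T_z\setminus T_y)=h(T_y\setminus T_z)=f_z(T_y)$. Therefore
\[
\int_\Omega(f_y-g)_+\le f_z(T_y)+\int_{\Omega\setminus T_y}(f_z-g)_+
\le g(T_y)+e.
\]
On $P_y$ we have $f_y\ge f_z$, so
\[
\int_{P_y}(f_y-g)_+\le a-g(P_y)+\int_{P_y}(g-f_z)_+\le a-g(P_y)+\rho-g(T_z).
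\]
Adding these two bounds gives \eqref{eq:s3}.

Suppose $z\in\Lambda$. If $f_y$ is returned, then $W_y\le W_z+2\eps$, and
\eqref{eq:s2} and \eqref{eq:s3} bound the error by $2\rho+2\eps$. If $h$ is
returned, then $a-s-\eps\le W_z\le2\rho-e$. By \eqref{eq:s1}, the error is at
most
\[
a+e\le\tfrac C{C-1}(a-s+e)\le\tfrac32(2\rho+\eps).
\]

Suppose $z\notin\Lambda$. Then $g(\{z\})<\eps$, so $s+e\le\rho+\eps$. If $h$ is
returned, the error is at most $a+e\le C(\rho+\eps)$. If $f_y$ is returned,
\eqref{eq:s3} bounds the error by $(C-1)s+\eps+e+\rho\le C\rho+C\eps$.
\end{proof}

\paragraph{The class.} Let $\beta=1/100$. Let $\xi$ be the reciprocal of an
integer, with $3C\xi<\zeta$. The domain consists of atoms $0,1,\dots,k$, four
disjoint unit intervals $U_1,U_2,V_1,V_2$, and countably many keys. Write
$\delta_x$ for the point mass at $x$.

Let $\mu$ have density $(1-\xi)/2$ on $U_1\cup U_2$ and $\xi/2$ on
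$V_1\cup V_2$. For $j\in\{1,2\}$, let $h_j$ equal $1/2$ on $U_j$, $0$ on $V_j$,
and $\mu$ elsewhere. A key of \emph{type} $j$ is a triple $z=(j,T,S)$, where
$T\subset U_j$ and $S\subset V_j$ are finite unions of rational intervals, each
of total length $\xi$. Define the distributions
\[
g_z=h_j\mathbf 1_{T^c}+\tfrac12\mathbf 1_S,\qquad
\varphi_z=h_j\mathbf 1_{T^c}+\tfrac{C-1}{2C}\mathbf 1_S
+\tfrac{\xi}{2C}\delta_z .
\]
Then $\tv(g_z,\varphi_z)=\xi/(2C)$. The class $\F$ has two kinds of members.
\begin{itemize}
\item For $j\in\{1,2\}$, the distributions $(1-\beta)\delta_j+\beta\varphi$,
where $\varphi$ is $h_j$ or some $\varphi_z$ of type $j$. For each $j$ these
form a star, with $a=\beta\xi/2$.
\item The \emph{plain} members $(\delta_0+\delta_1)/2$,
$(\delta_0+\delta_2)/2$ and $\delta_3,\dots,\delta_k$.
\end{itemize}

\paragraph{Learning $\F$.} Give the members of the $j$th star the \emph{label}
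$\delta_j$, and let each plain member be its own label. Every member is within
$\beta$ of its label, and distinct labels are at distance at least $1/2$. For a
label $\nu$, the distance $\tv(\nu,g)=\int(\nu-g)_+$ depends on the masses of
at most two atoms. So $O(\log(k/\delta))$ samples estimate all these distances
to within $\beta$. Choose the label $\hat\nu$ with the smallest estimate.
Return it if it is plain, and otherwise apply Lemma~\ref{lem:star} to its star.

Compare with any $f\in\F$, at distance $\rho$ from $g$. If $f$ has label
$\hat\nu$, the guarantee is immediate. Otherwise
$\tv(\hat\nu,g)\le\rho+3\beta$, and the triangle inequality gives
$1/2\le2\rho+4\beta$. The error is then at most $\rho+4\beta\le3\rho$.

\paragraph{The hard targets.} For each key $z$, let
\[
G_z=w\Big((1-\beta)\sum_{x=0}^k\delta_x+\beta g_z\Big),
\]
where $w$ is the normalizing constant. Suppose $z$ has type $j$. Replacing
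$g_z$ by $\varphi_z$ gives a mixture of the $k$ members
$(1-\beta)\delta_j+\beta\varphi_z$, $(\delta_0+\delta_{3-j})/2$ and
$\delta_3,\dots,\delta_k$. Hence
\[
\opt(\F^k,G_z)\le\rho_0:=w\beta\xi/(2C).
\]

No fixed number $n$ of samples reveals the type. To see this, split each of the
four intervals into $N$ equal blocks, and each block into $1/\xi$ equal cells.
For type $j$, form $T$ and $S$ by choosing one cell, uniformly and
independently, from each block of $U_j$ and $V_j$. The values of $g_z$ at
points in distinct blocks are independent, and $\E g_z=\mu$. Let $G$ be defined
like $G_z$, with $\mu$ in place of $g_z$. Then $\E G_z^{\otimes n}$ and
$G^{\otimes n}$ have the same density on samples with no two points in one
block, so they are within $n^2/N$ of each other. For large $N$, no test can
therefore identify the type with probability $2/3$ for every $z$.

It remains to show that a learner with too small a factor would give such a
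test.

\paragraph{General learners.} Let $z=(j,T,S)$. The difference $g_z-\mu$ is
supported on $U_j\cup V_j$, and
\[
\tv(g_z,\mu)=\mu(T)+\mu(V_j\setminus S)=\xi(1-\xi).
\]
So targets of different types are at distance
$2w\beta\xi(1-\xi)=4C(1-\xi)\rho_0$. For small $\eps$, a $(2C-\zeta)$-agnostic
learner has error less than half of this, with probability at least $2/3$. Its
output then identifies the type, a contradiction.

\paragraph{Proper learners.} Let
$r=3C(1-\xi)\rho_0=\frac32w\beta\xi(1-\xi)$. For small $\eps$, a proper
$(3C-\zeta)$-agnostic learner has error less than $r$, with probability at
least $2/3$. So it suffices to show that no $q\in\F^k$ is at distance less than
$r$ from targets of both types.

Suppose $q$ is at distance less than $r$ from some target. Then $q$ gives
positive mass to each of the atoms $0,\dots,k$ and to the union of the
intervals. The atoms $0,3,\dots,k$ require $k-1$ distinct plain components, and
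the intervals require a star component. So $q$ has exactly one star component,
say $(1-\beta)\delta_{j'}+\beta\varphi$, with weight $w'$. Let $j=3-j'$. The
plain component that covers the atom $0$ must also cover the atom $j$. Hence
$q(\{j'\})=w'(1-\beta)$.

For every $z=(j,T,S)$, since $\beta\le1/2$,
\[
\|q-G_z\|_1\ge(1-\beta)|w'-w|+\beta\|w'\varphi-wg_z\|_1
\ge w\beta\|\varphi-g_z\|_1 .
\]
Consider the three disjoint sets $T$, $V_j\setminus S$ and
$U_{j'}\cap\{\varphi>0\}$. On each of them, the mass of $\varphi$ exceeds that
of $g_z$ by $\xi(1-\xi)/2$. Thus $\tv(\varphi,g_z)\ge\frac32\xi(1-\xi)$, and so
$\tv(q,G_z)\ge r$ for every target of type $j$. \qed

\end{document}
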